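# Which Policies Can Guide Economic Model Predictive Control Without Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy-guided model predictive control builds its terminal ingredients from a given policy instead of a steady state. This work asks how far that policy can be from steady operation if the controller must still match its average cost. We consider compact state sets, undiscounted costs and terminal regions of positive radius. The worst case is taken over all plants that share the policy's closed loop, possibly with auxiliary states. We compute this worst case exactly for every horizon. With a norm as terminal cost, the loss can be tuned away for every Lipschitz cost if and only if the policy converges exponentially, in a robust sense, to finitely many periodic orbits. For a continuous closed loop on a connected set, this forces a single steady state. If a policy trajectory has an occupation measure of dimension at least $s>0$, the worst-case loss over 1-Lipschitz costs is at least of order $\rho^{-1/s}$ for large terminal weight $\rho$ and fixed radius, uniformly in the horizon. The exponent is sharp for integer $s$. A scalar example shows a loss under every tuning, although its policy is asymptotically stable.

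## I. Introduction

Economic model predictive control (MPC) optimizes an operating cost directly. Its basic guarantee compares the average closed-loop cost with that of a reference behavior, and the terminal ingredients determine which reference can be used. Angeli *et al.* [3] treat steady states and periodic orbits through terminal equality constraints. Amrit *et al.* [4] use a terminal region and cost around a steady state. Fagiano and Teel [5] let the optimizer select the steady state, and Risbeck and Rawlings [6] allow a prescribed time-varying trajectory.

Msaad and McAllister [1] replace the reference by a policy. Their policy-guided MPC (PG-MPC) keeps the terminal state within a radius $\tau$ of a center and penalizes its distance from that center with a weight $\rho$. The next center is the policy's successor of the optimal terminal state. If the policy's undiscounted value function is finite and $L$-Lipschitz, the average loss relative to the policy is at most $\max\{0,(L-\rho)\tau\}$. Their later work [2] allows any continuous terminal cost that dominates the increments of the value function, and also proves stability for convergent policies.

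Both papers give sufficient conditions. In the undiscounted case, these conditions require the stage cost along the policy to converge. Yet the method is motivated by policies that do not settle down. It is therefore natural to ask which policies admit a no-loss guarantee at all, and how large the loss is for the others.

The closest tools come from ergodic optimization. Bousch [8] and Su *et al.* [9] construct Lipschitz sub-actions, the analogue of storage functions, by penalizing the jumps of pseudo-orbits of hyperbolic systems. Lemma 2 adapts their construction. Yuan and Hunt [10] and Bousch [11] show, again under hyperbolicity, that an invariant measure which is optimal for an open set of Lipschitz costs is periodic. Related obstructions for less regular costs appear in [12], [13]. The results below assume neither hyperbolicity nor continuity of the closed loop, so they also cover switching rules.

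This work makes three contributions, all for average costs on compact state sets with $\tau>0$. First, we determine the exact worst-case loss over the plants that share a given policy closed loop (Theorem 1). Second, we bound this loss from below for aperiodic policies, with an exponent that is attained on tori (Theorem 2 and Proposition 1). Third, for the terminal cost of [1], we characterize the policies that can guide without loss for every Lipschitz cost (Theorem 3). They converge to steady states or periodic orbits, which are the references already treated in [3].

## II. Policy-Guided Model Predictive Control

### A. Problem Formulation

A *plant* consists of compact sets $\mathbb S$ and $\mathbb U$ in Euclidean spaces, continuous dynamics $\xi^+=f(\xi,u)$, a continuous stage cost $\ell$, and a policy $\pi:\mathbb S\to\mathbb U$ with $f(\xi,\pi(\xi))\in\mathbb S$ for all $\xi\in\mathbb S$. Adding a constant to $\ell$ changes nothing below, so its sign is immaterial.

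At state $\xi$ and center $\xi_f$, PG-MPC with horizon $N\ge1$ minimizes
$$\sum_{i=0}^{N-1}\ell(\hat\xi_i,u_i)+V_f(\hat\xi_N,\xi_f)$$
over plans with $\hat\xi_0=\xi$, $u_i\in\mathbb U$, $\hat\xi_{i+1}=f(\hat\xi_i,u_i)\in\mathbb S$ and $\hat\xi_N\in\mathbb S_f(\xi_f)$. It applies $u_0$ and moves the center to $f(\hat\xi_N,\pi(\hat\xi_N))$. The first center is the state reached by $N$ steps of the policy.

Terminal ingredients are *admissible* if:

- $V_f$ is continuous, nonnegative and zero on the diagonal;
- the regions $\mathbb S_f(\xi_f)\subseteq\mathbb S$ are closed and contain all states within some fixed positive distance of $\xi_f$.

Unless stated otherwise, we use
$$V_f(\xi,\xi_f)=\rho|\xi-\xi_f|^a,\qquad \mathbb S_f(\xi_f)=\{\xi\in\mathbb S:|\xi-\xi_f|\le\tau\},\tag{1}$$
with a fixed exponent $a\in(0,1]$. The design in [1] has $a=1$. A *tuning* is a triple $(N,\rho,\tau)$ with $\rho,\tau>0$.

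### B. Available policy

We describe the policy by its closed-loop map and its closed-loop cost.

**Assumption 1.** The set $\mathbb X\subset\mathbb R^n$ is compact, $g:\mathbb X\to\mathbb X$ is an arbitrary map, and $c:\mathbb X\to\mathbb R$ is continuous.

This assumption holds throughout.

**Definition 1 (Realization).** A plant *realizes* $(g,c)$ if $\mathbb S=\mathbb X\times\mathbb M$ and, for every $\xi=(x,m)$, the $\mathbb X$-component of $f(\xi,\pi(\xi))$ is $g(x)$ and $\ell(\xi,\pi(\xi))=c(x)$.

The set $\mathbb M$ holds auxiliary states that do not affect the policy's performance. It may be a single point.

For an initial state $\xi=(x,m)$, let $x_k:=g^k(x)$ and let $\ell_\kappa(k)$ be the stage cost of PG-MPC at time $k$. The *average loss* is
$$\Delta(\xi):=\limsup_{T\to\infty}\frac1T\sum_{k<T}\big(\ell_\kappa(k)-c(x_k)\big).$$

### C. Pseudo-orbits of the policy

A *$\tau$-pseudo-orbit from $z$* is a sequence $(y_k)_{k\ge0}$ in $\mathbb X$ whose jumps
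$$\delta_0:=|y_0-z|,\qquad \delta_k:=|y_k-g(y_{k-1})|\quad(k\ge1)$$
are at most $\tau$. Define
$$E(x,c;N,\rho,\tau):=\sup\ \limsup_{T\to\infty}\frac1T\sum_{k<T}\big(c(y_k)-\rho\delta_k^a-c(x_k)\big),\tag{2}$$
where the supremum is over $\tau$-pseudo-orbits from $x_N$. In (2) we also allow $a=0$, with $0^0:=0$. We omit the tuning when it is clear, and write $\bar E(x)$ for the supremum of $E(x,c)$ over 1-Lipschitz $c$.

The following properties are immediate.

- $0\le E\le\max c-\min c$.
- $E$ is nonincreasing in $N$ and $\rho$, and nondecreasing in $\tau$.
- $E$ is convex in $c$, continuous in the uniform norm, and unchanged by adding a constant to $c$.
- Scaling both $c$ and $\rho$ by $\lambda>0$ scales $E$ by $\lambda$.

Let $[h]_a$ be the least $\Lambda$ such that $|h(y)-h(z)|\le\Lambda|y-z|^a$ on $\mathbb X$. The Lipschitz functions form a Banach space with norm $\max|c|+[c]_1$. A property holds for *generic* Lipschitz $c$ if it holds outside a countable union of nowhere dense subsets of this space.

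## III. Closed-loop guarantees and their limits

### A. Exact worst-case loss

We first show that PG-MPC can be made to follow any pseudo-orbit. The controller is offered a reward that it postpones forever, an effect known from Müller and Grüne [7].

**Lemma 1 (Realizing pseudo-orbits).** *Fix $R\ge0$ and a countable family. Each member consists of a state $x$, a horizon $N$, a pseudo-orbit $(y_k)$ from $x_N$ with jumps $\delta_k$, and numbers $r_k\in[0,R]$. Put $y_{-1}:=x_{N-1}$.*

*There is one plant realizing $(g,c)$ that has, for each member, an initial state $(x,m)$ with the following property. Suppose that admissible terminal ingredients satisfy $\xi\in\mathbb S_f(\xi_f)$ and $V_f(\xi,\xi_f)\le r_k$ whenever $|\xi-\xi_f|=\delta_k$. Then PG-MPC with horizon $N$, started at $(x,m)$, has unique minimizers and*
$$\ell_\kappa(k)=w_k:=c(y_{k-1})-r_k-2^{-k}\qquad\forall k\ge0.$$

*Proof.* After adding a constant, assume $c\ge R+1$, so that $w_k\ge0$. Let $P:=1+\max c$. A state is a point of $\mathbb X$ together with a label in $\{0,1\}\cup\{1+1/i:i\ge1\}$. We specify the plant by edges, each with a tail, a head and a cost.

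*Ordinary* edges lead from every $(z,m)$ to every $(z',0)$ at cost $c(z)$. The other edges leave *nodes*. Each node is a state with its own label $1+1/i$. Every member of the family receives nodes $n_0,n_1,\dots$ and edges $n_k\to n_{k+1}$ of cost $w_k$, together with the following.

- If $N\ge2$, all its nodes have $\mathbb X$-component $x$. A *corridor* of $N-1$ edges leads from $n_k$ through $N-2$ new nodes to $(y_{k-1},0)$. Its last edge costs $-P$ and its other edges cost zero.
- If $N=1$, the node $n_k$ has $\mathbb X$-component $y_{k-1}$. An additional edge of cost $c(y_{k-1})$ leads from $n_k$ to the state with component $g(y_{k-1})$ and the label of $n_{k+1}$. The policy takes this edge.

At every other state $(z,m)$, the policy takes the ordinary edge to $(g(z),0)$.

Append to every state a last coordinate equal to zero, and let $e$ be the corresponding unit vector. Let $\mathbb U$ be the closure of the bounded set of edges. For $u=(\xi_1,\xi_2,w)\in\mathbb U$, set
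$$f(\xi,u):=\xi_2+|\xi-\xi_1|e,\qquad \ell(\xi,u):=w.$$
This plant realizes $(g,c)$, and the state constraint permits an edge only at its tail. Each label $1+1/i$ is isolated and has finitely many outgoing edges that are not ordinary. The closure therefore adds only edges with tail label $1$, and this label cannot be reached from the others.

Start at $n_0$, and let $N\ge2$. We claim that at time $k$ the state is $n_k$ and the center is $(g(y_{k-1}),0)$. This holds for $k=0$. At time $k$, a plan that completes no corridor has nonnegative cost. Since label $0$ cannot be left, only two kinds of plan complete a corridor:

1. The corridor of $n_k$, followed by an ordinary edge. This costs at least $c(y_{k-1})-P$.
2. The edge to $n_{k+1}$, followed by its corridor. This ends at $(y_k,0)$, at distance $\delta_k$ from the center. It is feasible and costs at most $w_k+r_k-P<c(y_{k-1})-P<0$.

The second plan is the unique minimizer. Hence $\ell_\kappa(k)=w_k$, and the claim holds at time $k+1$.

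For $N=1$, the center at $n_k$ is its policy successor, at distance $\delta_k$ from $n_{k+1}$. The edge of cost $w_k$ gives objective at most $w_k+r_k<c(y_{k-1})$. Every other edge gives at least $c(y_{k-1})$, so the same conclusion follows. ∎

**Theorem 1 (Exact worst case).** *Let $a\in(0,1]$. For every tuning and $x\in\mathbb X$, the supremum of $\Delta((x,m))$ over all plants realizing $(g,c)$ and all $m\in\mathbb M$ equals $E(x,c)$.*

*Proof.* Consider any such plant. As in [1], the policy rollout is feasible initially. At later times, shifting the previous optimal plan and appending the policy input gives a feasible plan that ends at the new center. Minimizers exist by compactness.

Let $V_k$ be the optimal value at time $k$, and let $y_k$ be the $\mathbb X$-component of the optimal terminal state. Projection does not increase distances, so $(y_k)$ is a $\tau$-pseudo-orbit from $x_N$. The shifted plan gives
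$$V_{k+1}\le V_k-\ell_\kappa(k)+c(y_k)-\rho\delta_k^a .$$
Since $V_k$ is bounded, summation yields $\Delta\le E$. Conversely, Lemma 1 with $r_k=\rho\delta_k^a$ attains the value in (2) of any given pseudo-orbit. ∎

### B. Dissipation inequality

Fix $x$, and let $\Omega$ be the set of accumulation points of $(x_k)$. An *occupation measure* $\mu$ of $x$ is a weak limit of the empirical measures of $x_0,\dots,x_{T_i-1}$, for some $T_i\to\infty$. At least one exists, and its support lies in $\Omega$. Fix $\mu$ and write $\bar c:=c-\int c\,d\mu$.

A *cycle* is a finite sequence $(y_k)$, indexed cyclically, with all jumps $\delta_k=|y_k-g(y_{k-1})|$ at most $\tau$. It is *reachable* if some $\tau$-pseudo-orbit from $x_N$ visits one of its points. This holds whenever one of its points is at distance less than $\tau$ from $\Omega$. Repeating a reachable cycle forever and evaluating (2) along $T_i$ gives
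$$\sum_{\text{cycle}}\big(\bar c(y_k)-E(x,c)-\rho\delta_k^a\big)\le0.\tag{3}$$

**Lemma 2 (Storage function).** *Let $a\in[0,1]$. There are $K\ge0$ and $k_0$, depending only on $g,x,\tau,a$, with the following property. For all $N,\rho$ and Lipschitz $c$, some $h:\mathbb X\to\mathbb R$ satisfies $[h]_a\le2\rho+K[c]_1$ and*
$$\bar c(x_k)\le E(x,c)+h(x_k)-h(x_{k+1})\qquad\forall k\ge k_0.$$

*Proof.* Choose $k_0$ such that $\operatorname{dist}(x_k,\Omega)\le\tau/4$ for $k\ge k_0$. Choose $k_2>k_1>k_0$ such that, in each of the time windows $[k_0,k_1)$ and $[k_1,k_2)$, the trajectory passes within $\tau/4$ of every point of $\Omega$. Put
$$K:=2(k_2-k_0)\tau^{-a}\operatorname{diam}\mathbb X,\qquad \Lambda:=2\rho+K[c]_1,\qquad \varepsilon:=E(x,c).$$
For indices $i_0,\dots,i_p\ge k_0$, define
$$\Sigma(i_0,\dots,i_p):=\sum_{k<p}\big(\bar c(x_{i_k})-\varepsilon-\Lambda|x_{i_{k+1}}-x_{i_k+1}|^a\big).$$

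We claim that $\Sigma\le0$ if $i_p=i_0$. Consider a jump longer than $\tau$, from $x_{i+1}$ to $x_j$. Choose $t$ in the first window and $t'$ in the second with $|x_t-x_{i+1}|\le\tau/2$ and $|x_{t'}-x_j|\le\tau/2$. Insert $x_t,\dots,x_{t'-1}$ at this jump. The inserted points and the two new jumps contribute at least
$$-2(k_2-k_0)[c]_1\operatorname{diam}\mathbb X-2\rho\tau^a=-\Lambda\tau^a$$
to the sum in (3). The long jump contributed at most $-\Lambda\tau^a$ to $\Sigma$. Treating all long jumps in this way produces a reachable cycle, so (3) proves the claim.

Now define
$$h(z):=\sup\big\{\Sigma(i_0,\dots,i_p)-\Lambda|z-x_{i_0}|^a:\ p\ge0,\ i_p=k_0\big\}.$$
The claim and the triangle inequality for $|\cdot|^a$ give $h(x_{k_0})\le0$. Thus $h$ is finite and $[h]_a\le\Lambda$. Prepending the index $k$ gives $h(x_k)\ge\bar c(x_k)-\varepsilon+h(x_{k+1})$. ∎

### C. Loss bounds for aperiodic policies

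We say that $\mu$ has *dimension at least* $s>0$ if, for some $A>0$,
$$\mu(\{y:|y-z|\le r\})\le Ar^s\qquad\forall z\in\mathbb X,\ r>0.\tag{4}$$

The next lemma is the main step. Its idea is to treat the storage function of one cost as another cost. With slowly varying averaging weights, the largest deviation of a weighted average from $\mu$ is then bounded by the loss plus a small multiple of itself.

**Lemma 3.** *Let $a\in[0,1]$, $\Lambda\ge1$, $\varepsilon\ge0$ and $t_i\to\infty$. Suppose that for every 1-Lipschitz $c$ there is $h$ with $[h]_a\le\Lambda$ and*
$$\limsup_{i\to\infty}\big(\bar c(x_{t_i+k})+h(x_{t_i+k+1})-h(x_{t_i+k})\big)\le\varepsilon\qquad\forall k\in\mathbb Z.\tag{5}$$

1. *If $a=1$ and $\varepsilon=0$, then $\mu$ is supported on at most $2\pi\Lambda$ points.*
2. *If (4) holds and $s+a>1$, then $\varepsilon\ge b\Lambda^{-1/(s+a-1)}$, where $b>0$ depends only on $A,s,a$.*

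*Proof.* Set $x_k:=x_0$ for $k<0$. Passing to a subsequence, assume that $x_{t_i+k}\to z_k$ for every $k\in\mathbb Z$.

For $\theta\in(0,1]$, let $\mathcal H$ be the space of real sequences in $\ell^2(\mathbb Z)$ whose Fourier transform vanishes outside $[-\theta,\theta]$. The shift $(SG)_k:=G_{k-1}$ preserves $\mathcal H$, and Parseval's identity gives $\|G-SG\|\le\theta\|G\|$. For Lipschitz $\varphi$, define
$$B_\varphi(G,G'):=\sum_kG_kG'_k\,\bar\varphi(z_k),$$
$$D:=\sup\big\{|B_\varphi(G,G)|:\ [\varphi]_1\le1,\ G\in\mathcal H,\ \|G\|=1\big\}\le\operatorname{diam}\mathbb X.$$
Since $B_\varphi$ is a symmetric form on the Hilbert space $\mathcal H$,
$$|B_\varphi(G,G')|\le D[\varphi]_1\|G\|\|G'\|\qquad\forall G,G'\in\mathcal H.\tag{6}$$

Take $c$ and $h$ as in (5), and a unit vector $G\in\mathcal H$. Multiply (5) by $G_k^2$ and sum over $k$. The functions $c$ and $h$ are bounded, so Fatou's lemma and summation by parts give
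$$B_c(G,G)\le\varepsilon+\limsup_i\sum_k(G_k^2-G_{k-1}^2)\,h(x_{t_i+k}).\tag{7}$$
For $\eta>0$, put $\varphi(z):=\inf_y\{h(y)+\Lambda\eta^{a-1}|z-y|\}$. Then $[\varphi]_1\le\Lambda\eta^{a-1}$. Moreover $0\le h-\varphi\le\Lambda\eta^a$, because $r^a\le\eta^a+\eta^{a-1}r$ for $r\ge0$.

We have $G_k^2-G_{k-1}^2=(G-SG)_k(G+SG)_k$. This sequence has sum zero and $\ell^1$-norm at most $2\theta$. The last term of (7) is therefore at most $B_\varphi(G-SG,G+SG)+2\theta\Lambda\eta^a$. Apply (6) and take the supremum over $G$ and over $c$ of both signs to obtain
$$D\le\varepsilon+2\theta\Lambda\big(\eta^{a-1}D+\eta^a\big)\qquad\forall\eta>0.\tag{8}$$

We use (8) together with the unit vector $G^*\in\mathcal H$ given by
$$G^*_0=\sqrt{\theta/\pi},\qquad G^*_k=\frac{\sin\theta k}{k\sqrt{\pi\theta}}\quad(k\ne0).$$

For part 1, take $\theta<1/(2\Lambda)$ and let $\eta\to0$ in (8). Then $D=0$. Hence, for every unit $G\in\mathcal H$, placing mass $G_k^2$ at $z_k$ for each $k$ yields exactly $\mu$. Thus $\mu$ is carried by the points $z_k$, and the shifts of $G^*$ show that each has mass at least $\theta/\pi$. Letting $\theta\uparrow1/(2\Lambda)$ proves the bound.

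For part 2, let $m:=\lceil4/(\pi\theta)\rceil$. Then $\sum_{|k|>m}(G_k^*)^2\le2/(\pi\theta m)\le1/2$, and $Z:=\{z_k:|k|\le m\}$ has at most $6/\theta$ points. Take
$$r:=\Big(\frac{\theta}{24A}\Big)^{1/s},\qquad c:=\max\{0,\,r-\operatorname{dist}(\cdot,Z)\}.$$
By (4), $\int c\,d\mu\le r/4$. Hence $D\ge B_c(G^*,G^*)\ge r/4$. With $\eta:=r/4\le D$, inequality (8) gives
$$D\le\varepsilon+4\theta\Lambda\eta^{a-1}D.$$
Here $\theta\eta^{a-1}$ is a constant multiple of $\theta^{(s+a-1)/s}$. Choose $\theta=\theta_0\Lambda^{-s/(s+a-1)}$, with $\theta_0=\theta_0(A,s,a)\le1$ so small that $4\theta\Lambda\eta^{a-1}\le1/2$. Then $\varepsilon\ge D/2\ge r/8$, which is the stated bound. ∎

**Theorem 2 (Loss of aperiodic policies).** *Let $a\in[0,1]$, and let $\mu$ be an occupation measure of $x$.*

1. *If (4) holds and $s+a>1$, then every tuning satisfies*
$$\bar E(x)\ge b\,(1+2\rho+K)^{-1/(s+a-1)},\tag{9}$$
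*where $b>0$ and $K$ do not depend on $N$ or $\rho$.*
2. *Suppose that the hypothesis of part 1 holds, or that $a=1$ and $\mu$ has infinite support. Then a generic Lipschitz $c$ has $E(x,c)>0$ for every tuning.*

*Proof.* Part 1 follows from Lemmas 2 and 3 with $t_i=i$, $\varepsilon=\bar E(x)$ and $\Lambda=1+2\rho+K$.

For part 2, by monotonicity it suffices to show that each closed set $F_j:=\{c:E(x,c;j,j,1/j)=0\}$ has empty interior. Suppose not. Since constants are irrelevant, there are $c_0$ and $\lambda>0$ such that $c_0+\lambda c\in F_j$ for every 1-Lipschitz $c$. Lemma 2 gives storage functions $h_0$ for $c_0$ and $h_c$ for $c_0+\lambda c$, with a common bound on $[\,\cdot\,]_a$.

The slack $\sigma_k:=h_0(x_k)-h_0(x_{k+1})-\bar c_0(x_k)$ is nonnegative for $k\ge k_0$. Its average over $k<T_i$ tends to zero. Hence there are arbitrarily long and arbitrarily late windows with arbitrarily small total slack. Their midpoints give $t_i\to\infty$ with $\sigma_{t_i+k}\to0$ for every $k\in\mathbb Z$.

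For $h:=(h_c-h_0)/\lambda$ and $k\ge k_0$, we have
$$\bar c(x_k)\le h(x_k)-h(x_{k+1})+\sigma_k/\lambda .$$
Thus (5) holds with $\varepsilon=0$ and a common $\Lambda\ge1$. This contradicts Lemma 3 in either case. ∎

One might hope to remove the loss by tuning the controller after the plant is known. The next result rules this out.

**Corollary 1 (One plant for all tunings).** *Let $\mu$ be an occupation measure of $x$.*

1. *Let $a=1$ and let $\mu$ have infinite support. For generic Lipschitz $c$, there is one plant realizing $(g,c)$ on which every tuning has $\Delta((x,m))>0$ for some $m$.*
2. *Let (4) hold with $s>1$. For generic Lipschitz $c$, there is one plant realizing $(g,c)$ on which every horizon and every admissible choice of terminal ingredients has $\Delta((x,m))>0$ for some $m$.*

*Proof.* For part 1 and each pair $(N,j)$, Theorem 2 gives a pseudo-orbit with positive value in (2) for the tuning $(N,j,1/j)$. Apply Lemma 1 to this family with $r_k=j\delta_k\le1$. Given $(N,\rho,\tau)$, use a member $(N,j)$ with $j\ge\max\{\rho,1/\tau\}$.

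For part 2, use $a=0$, the tunings $(N,1,1/j)$ and $r_k=\delta_k^0\in\{0,1\}$. An admissible $V_f$ is uniformly continuous and zero on the diagonal. For large $j$, it is therefore at most one at distances up to $1/j$, and the terminal regions contain all states at such distances. Lemma 1 applies again. ∎

### D. Policies that guide without loss

In this subsection $a=1$.

**Definition 2 (Settling).** The map $g$ *settles* if there is a nonempty finite set $O=g(O)$ such that, with $d:=\operatorname{dist}(\cdot,O)$:

- (S1) $g$ is continuous at each point of $O$.
- (S2) $\sup_xd(g^k(x))\to0$ as $k\to\infty$.
- (S3) There are $r>0$ and a Lipschitz function $W:\mathbb X\to[0,\infty)$, zero on $O$, such that $W(g(y))\le W(y)-d(y)$ whenever $d(y)\le r$.

Thus $O$ is a finite union of periodic orbits. It attracts all states uniformly and has a local Lipschitz Lyapunov function.

**Theorem 3 (Characterization).** *For $a=1$, the following are equivalent.*

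- (a) *For every Lipschitz $c$ and every plant realizing $(g,c)$, some tuning gives $\Delta(\xi)\le0$ for all initial states $\xi$.*
- (b) *Some tuning gives $\bar E(x)=0$ for all $x\in\mathbb X$.*
- (c) *The map $g$ settles.*

*Proof.* **(b) implies (a).** Scale $\rho$ with $c$ and apply Theorem 1.

**(a) implies (b).** Let $F_j$ now be the set of Lipschitz $c$ with $E(x,c;j,j,1/j)=0$ for all $x$. These sets are closed, convex and increasing.

Suppose that some $c$ lies in none of them. For each pair $N\le j$, monotonicity gives a state and a pseudo-orbit with positive value for the tuning $(N,j,1/j)$. Lemma 1 with $r_k=j\delta_k$ then gives one plant on which every tuning has a positive loss. This contradicts (a).

By Baire's theorem, some $F_j$ therefore contains a ball around some $c_0$. After increasing $j$, it also contains $-c_0$. By convexity it contains a ball around zero, and scaling gives (b).

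**(b) implies (c).** Fix a tuning as in (b), with $\rho\ge1$. For each $x$, choose an occupation measure $\mu$. By Lemmas 2 and 3, its support $O_x\subseteq\Omega$ is finite. Put $d_x:=\operatorname{dist}(\cdot,O_x)$, so that $\int d_x\,d\mu=0$.

*Step 1: a bound near $O_x$.* We show that every finite $\tau/2$-pseudo-orbit from a point $o\in O_x$ satisfies
$$\sum_{k<T}d_x(y_k)\le\rho\sum_{k<T}\delta_k.\tag{10}$$
Let $0<\eta<\tau/2$. Follow the trajectory from $x_N$ until it comes within $\eta$ of $o$, switch there to $y_0,\dots,y_{T-1}$, and then follow $g$ forever. This is a $\tau$-pseudo-orbit with finitely many nonzero jumps. Since $E(x,d_x)=0$, its averages of $d_x$ tend to zero along $T_i$. Hence some $g^l(y_{T-1})$ with $l\ge1$ lies within $\eta$ of a point $o'\in O_x$.

Choose $t<t'$ with $|x_t-o'|\le\eta$ and $|x_{t'}-o|\le\eta$. Form the cycle that runs through $y_0,\dots,y_{T-1}$, then through $g^i(y_{T-1})$ for $1\le i<l$, and then through $x_t,\dots,x_{t'-1}$. It is reachable, and its jumps sum to at most $\sum_{k<T}\delta_k+3\eta$. Apply (3) to $d_x\ge0$ and let $\eta\to0$ to obtain (10). In particular,
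$$\sum_{k\ge0}d_x(g^k(y))\le\rho\,d_x(y)\qquad\text{if }d_x(y)\le\tau/2.\tag{11}$$

*Step 2: the set $O$.* By (11), $g(O_x)\subseteq O_x$, so $O_x$ contains a periodic orbit. Apply (3) to this orbit and to $\pm c$, for all 1-Lipschitz $c$. This shows that $\mu$ is the uniform measure on the orbit, which therefore equals $O_x$. By (11), distinct orbits $O_x$ are more than $\tau/2$ apart. Their union $O$ is thus finite.

*Step 3: (S1).* Suppose that $y_i\to o\in O_x$ and $g(y_i)\to o'\ne g(o)$. By (11), $o'\in O_x$. The arc $o',g(o'),\dots,o$, stopped at its first visit to $o$, is a proper subset of $O_x$. Replacing its last point by $y_i$ gives, for large $i$, reachable cycles whose jumps tend to zero. By (3), the uniform measure on the arc equals $\mu$, a contradiction.

*Step 4: (S2).* Let $0<\eta\le\tau/(2\rho)$, and cover $\mathbb X$ by $m$ sets of diameter at most $\eta$. For any $x$, there are $N\le i<j\le N+m$ with $|x_i-x_j|\le\eta$. Applying (3) to the cycle $x_i,\dots,x_{j-1}$ gives $d_x(x_i)\le\rho\eta$. By (11), $d(x_k)\le\rho^2\eta$ for all $k\ge N+m$. The number $m$ does not depend on $x$.

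*Step 5: (S3).* Let $r:=\tau/2$ and
$$W(z):=\sup\sum_{k<T}\big(d(y_k)-\rho\delta_k\big).$$
The supremum is over $T\ge0$ and all sequences with $d(y_k)\le r$. Their jumps are measured starting from $z$ and may have any size.

For $z\in O$, cut such a sequence before each jump longer than $r$. Regard each piece as a pseudo-orbit from the point of $O$ nearest to its first element. This does not increase its first jump, and makes that jump at most $r$. By (10) and $d\le d_x$, each piece contributes at most zero. Thus $W=0$ on $O$. It follows that $W$ is finite, nonnegative and $\rho$-Lipschitz. Prepending $y$ gives $W(y)\ge d(y)+W(g(y))$ when $d(y)\le r$.

**(c) implies (b).** Let $L\ge1$ be a Lipschitz constant of $W$. Shrink $r$ so that distinct points of $O$ are more than $2r$ apart. Where $d\le r$, we have
$$d\le W\le Ld,\qquad W\circ g\le(1-1/L)W.\tag{12}$$
By (S1), choose $r_1\in(0,r]$ such that $|y-o|\le r_1$ implies $|g(y)-g(o)|\le r/2$ for all $o\in O$. Set $\rho:=L$ and $\tau:=r_1/(2L^2)$. By (S2), choose $N$ with $d(x_N)\le\tau$ for all $x$.

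Let $(y_k)$ be a $\tau$-pseudo-orbit from $x_N$. Let $o_0\in O$ be nearest to $x_N$, and put $o_k:=g^k(o_0)$. We claim that $|y_k-o_k|\le r$ and $W(y_k)\le r_1$ for all $k$. This holds at $k=0$ because $|y_0-o_0|\le2\tau$. If it holds at $k$, then $|y_k-o_k|=d(y_k)\le r_1$, and so
$$|y_{k+1}-o_{k+1}|\le r/2+\tau\le r,\qquad W(y_{k+1})\le(1-1/L)r_1+L\tau\le r_1.$$

Summing $W(y_{k+1})\le W(y_k)-|y_k-o_k|+L\delta_{k+1}$ now gives
$$\sum_{k<T}|y_k-o_k|\le r_1+L\sum_{k=1}^{T}\delta_k.$$
The same bound holds without jumps for $(x_{N+k})$. For every 1-Lipschitz $c$, it follows that
$$\sum_{k<T}\big(c(y_k)-\rho\delta_k-c(x_{N+k})\big)\le2r_1+L\tau.$$
Hence $E(x,c)=0$. ∎

**Corollary 2 (Steady states).** *Let $\mathbb X$ be connected and $g$ continuous. Then (a) implies that $g$ has a globally exponentially stable steady state. If $g$ is Lipschitz, the converse also holds.*

*Proof.* Each $g^k(\mathbb X)$ is connected and contains $O$, so (S2) forces $O=\{o\}$. The last induction, with zero jumps, and (12) give local exponential stability. By (S2) and compactness, it is global.

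Conversely, choose $m\ge1$ with $|g^m(y)-o|\le|y-o|/2$ for all $y$. Then $W(y):=2\sum_{k<m}|g^k(y)-o|$ satisfies (S3), while (S1) and (S2) are immediate. ∎

## IV. Examples

### A. A quasi-periodic policy

Consider a policy that oscillates with $s\ge1$ incommensurate frequencies. Let $\mathbb X$ be the torus $\mathbb R^s/\mathbb Z^s$, embedded in $\mathbb R^{2s}$ as a product of circles, and let $g(x)=x+\alpha$. Write $\|v\|$ for the sup-norm distance from $v$ to $\mathbb Z^s$. Assume that $\alpha$ is *badly approximable*: for some $\beta\in(0,1/2]$, we have $\|q\alpha\|\ge\beta q^{-1/s}$ for all integers $q\ge1$. Such vectors exist for every $s$ [15].

**Proposition 1 (Sharpness).** *Fix $a\in(0,1]$, $\tau>0$ and $x$. For all large $\rho$, $\bar E(x)$ lies between two positive multiples of $\rho^{-1/(s+a-1)}$, with constants independent of $N$.*

*Proof.* Let $c$ be 1-Lipschitz with zero Lebesgue mean, and put $S_T:=\sum_{k<T}c\circ g^k$. Constants $C$ depend only on $s,\beta,a$. We first derive a standard equidistribution estimate (compare [14]).

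Given $T\ge1$, let $q$ minimize $\|q\alpha\|$ over $1\le q\le T$. Dirichlet's theorem gives $\|q\alpha\|\le T^{-1/s}$, so $q\ge\beta^sT$. Let $p\in\mathbb Z^s$ be nearest to $q\alpha$. For $1\le k\le q/2$,
$$\|kp/q\|\ge\|k\alpha\|-\tfrac12\|q\alpha\|\ge\tfrac12\beta q^{-1/s}.$$
By symmetry, the final bound holds for all $0<k<q$. The lattice $\mathbb Z^s+\mathbb Zp/q$ thus has covolume $1/q$ and no nonzero vector shorter than $\beta q^{-1/s}/2$.

By Minkowski's second theorem [15], the product of its successive minima is at most $C/q$. Each is therefore at most $Cq^{-1/s}$, and so is the diameter of a Voronoi cell. These cells have volume $1/q$, and $\|k\alpha-kp/q\|\le q^{-1/s}$ for $0\le k<q$. Hence $|S_q|\le Cq^{1-1/s}$ everywhere. In particular, Lebesgue measure is the only occupation measure, and (9) gives the lower bound.

Since $g$ is an isometry, $[S_q]_1\le q$. Interpolation gives $[S_q]_a\le Cq^\sigma$, where $\sigma:=(s+a-1)/s>0$. Write $S_T=S_q+S_{T-q}\circ g^q$ and iterate, using $T-q\le(1-\beta^s)T$. This yields $[S_T]_a\le CT^\sigma$ for all $T$.

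The function $h:=q^{-1}\sum_{t=1}^{q-1}S_t$ therefore satisfies
$$[h]_a\le Cq^\sigma,\qquad c=h-h\circ g+S_q/q.$$
Choose $T=\lfloor(\rho/C)^{1/\sigma}\rfloor$, so that $[h]_a\le\rho$. Along any pseudo-orbit,
$$c(y_k)\le Cq^{-1/s}+h(y_k)-h(y_{k+1})+\rho\delta_{k+1}^a.$$
Averaging gives $E(x,c)\le Cq^{-1/s}\le C\rho^{-1/(s+a-1)}$. ∎

For the design of [1] with a fixed radius, guaranteeing a loss of at most $\varepsilon$ on this example thus takes a weight of exact order $\varepsilon^{-s}$. A longer horizon does not change this order.

### B. A scalar plant

The plants of Lemma 1 are built for the purpose, but loss under every tuning also occurs without auxiliary states. Consider a tank with second-order decay, a holding cost and a concave revenue:
$$x^+=x-x^2+u,\qquad \ell(x,u)=x-\tfrac12\sqrt u,\qquad x\in[0,\tfrac12],\quad u\in[0,\tfrac14].$$
The policy $\pi=0$ has average cost zero. It makes the origin globally asymptotically stable, but not exponentially stable. Its undiscounted value function is infinite for $x>0$, so the guarantees of [1], [2] do not apply.

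**Proposition 2.** *For $a=1$, every tuning and every initial state give $\Delta>0$ on this plant.*

*Proof.* The state constraint holds for all inputs, and $g(x)=x-x^2$ is nondecreasing and 1-Lipschitz. The center is always the endpoint of some plan, so the zero plan ends at or below it.

Let $\eta>0$ be small, depending only on the tuning, and suppose that an optimal plan has $u_0\le\eta/3$. Raising $u_0$ by $\eta$ gains at least $\sqrt\eta/4$ in revenue. It raises each predicted state by an amount in $[0,\eta]$. There are two cases.

If the original terminal state exceeds the center by at most $\tau/2$, the new plan is feasible. Its objective changes by at most $(N+\rho)\eta-\sqrt\eta/4<0$.

Otherwise the original inputs sum to more than $\tau/2$, so $u_i>\tau/(2N)$ for some $i$. For small $\eta$, we have $i\ge1$ and $u_i>\eta$. Also lower $u_i$ by the amount, at most $\eta$, that restores the predicted state at step $i+1$. The terminal state is unchanged, and the objective changes by at most $(N+\sqrt{2N/\tau})\eta-\sqrt\eta/4<0$.

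Both cases contradict optimality. Hence every applied input exceeds $\eta/3$, and so does every closed-loop state after the first.

For $x\in(0,1/2]$, we have $x^+/x\ge(1-x)(1+u/x)$. Therefore
$$\log\frac{x^+}{x}\ge-2x+\frac{u}{x+u}\ge2\sqrt u-3x-u,$$
where the last step is the arithmetic–geometric mean inequality. Since $u\le x^+-x+x/2$, we obtain
$$\ell(x,u)\ge\frac x8-\frac14\Big(\log\frac{x^+}{x}+x^+-x\Big).$$
From time one on, the last term telescopes to a bounded quantity. Thus $\Delta\ge\eta/24>0$. ∎

## V. Conclusion

The terminal states of PG-MPC form a pseudo-orbit of the guiding policy, and every pseudo-orbit occurs on some plant. On compact state sets with a positive terminal radius, this determines the worst-case average loss exactly. With a norm as terminal cost, a no-loss guarantee for all Lipschitz costs is available precisely for policies that settle on steady states or periodic orbits. Policies with an occupation measure of positive dimension have a worst-case loss that decays at best polynomially in the terminal weight, whatever the horizon.

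These are worst-case statements, so a particular plant or cost may still benefit from an aperiodic guide. Future work could identify structural conditions, such as convexity, that exclude the worst case. It could also treat terminal costs that take negative values, which [2] permits and Corollary 1 does not cover.
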